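# Who Has to Slow Down? The Energy Cost of Lipschitz Dynamic Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slowing a Wasserstein geodesic near its endpoints can lower the spatial Lipschitz constant of its velocity field exponentially. It also delays every particle, and so gives up constant speed and minimal kinetic energy. We ask how much of this loss is necessary. For any two bounded, compactly supported densities on $\mathbb R^d$ and any $a<1/2$, we construct a $\Lambda$-Lipschitz velocity field that carries one to the other with total variation error at most $e^{-a\Lambda}$. It moves all but an $O(1/\Lambda)$ fraction of the mass at constant velocity, and its energy is $W_2^2+O(\Lambda^{-2})$. For continuous densities we determine the least energy over all such flows to second order: it is $W_2^2+\mathcal J/(12\Lambda^2)+o(\Lambda^{-2})$, where $\mathcal J$ integrates the *cubed jumps* of the Brenier map and of its inverse. No regularity of either map is assumed. By contrast, when a connected source is sent to separated modes, every global schedule with the same Lipschitz constant and accuracy loses a constant factor in energy.

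**Keywords:** measure transport, optimal transport, Lipschitz velocity fields, kinetic energy, singularities of convex functions, flow-based models

## 1. Introduction

Many samplers and generative models move a source distribution $\mu$ to a target $\nu$ by solving

$$\dot X_t(x)=v(X_t(x),t),\qquad X_0(x)=x,\qquad t\in[0,1].\tag{1}$$

Two quantities are commonly used to judge the velocity field:

$$\Lambda[v]=\sup_{t\in[0,1]}\operatorname{Lip}(v(\cdot,t)),\qquad \mathcal E[v]=\int_0^1\!\!\int|\dot X_t|^2\,d\mu\,dt .$$

The first controls how errors in $v$ propagate. The second is minimized by the Wasserstein geodesic, for which it equals $W_2^2=W_2^2(\mu,\nu)$ (Benamou and Brenier, 2000). On the geodesic each particle has constant velocity, so one Euler step is exact. Training objectives often penalize both the energy and the derivatives of $v$ (Finlay et al., 2020).

### 1.1 Challenges and motivations

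The two aims conflict when the Brenier map $T$ is ill-conditioned or discontinuous, as it is for multi-modal targets. Tsimpos, Ren, Zech and Marzouk (2025) study the flows $X_t=\mathrm{id}+\tau(t)(T-\mathrm{id})$ and find the schedule $\tau$ with the least $\Lambda[v]$. If the extreme eigenvalues of $\nabla T$ are $L$ and $1/L$, their schedule lowers $\Lambda[v]$ from $L-1$ to $2\log\frac{L+1}2$. A short computation (Section 4.1) shows that it also multiplies the energy by more than $\Lambda[v]/4$.

The reason is that a schedule is one clock shared by all particles. The whole distribution waits while a thin layer of it is pulled apart. This suggests a question: *which particles really have to slow down, and what is the least energy compatible with a given Lipschitz constant?*

To answer it we optimize over all velocity fields, and hence over the transport map as well. There are two difficulties. A local change in the velocity sends mass to the wrong place, and this must be repaired to exponential accuracy without spending more energy. Moreover, a general Brenier map is only of bounded variation, and may have infinitely many jumps as well as a Cantor part.

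### 1.2 Our contributions

- For arbitrary bounded densities with compact support, we reach accuracy $\epsilon$ with $\Lambda=O(\log\frac1\epsilon)$ and excess energy $O(\Lambda^{-2})$. Only an $O(1/\Lambda)$ fraction of the mass ever accelerates (Theorem 1).
- For continuous densities, we find the exact coefficient of $\Lambda^{-2}$ in every dimension (Theorem 2). It depends only on the jumps of $T$ and of its inverse, weighted by the densities.
- We show that for optimal flows this excess is entirely a loss of straightness, and that the fraction $1/\Lambda$ has the right order (Corollary 3).
- We show that for separated modes no global schedule is competitive, whichever transport map it is applied to (Theorem 4).

### 1.3 Related work

The closest work is Tsimpos et al. (2025), which treats a fixed $C^1$ map and does not consider energy. Chen, Vanden-Eijnden and Xu (2025) design schedules for stochastic interpolants by minimizing an averaged Lipschitz criterion, with explicit results for Gaussians and their mixtures.

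Several obstructions are known for multi-modal targets. Salmona et al. (2022) bound the Lipschitz constant of a generator from below by isoperimetry, and the first step of our Theorem 4 is an argument of that type. Lim et al. (2026) exhibit a barrier to global Lipschitz regularity of semi-discrete geodesic velocity fields. Tsimpos, Sharp and Marzouk (2026) rule out straight flows built from independent endpoints for a broad class of such targets.

Expansions of the transport cost are known for other regularizations. These include the entropic one (Conforti and Tamanini, 2021) and, in model geometries, gradient and fractional penalties on the map (De Pascale, Louet and Santambrogio, 2016; Carioni et al., 2026). Cubed jumps are familiar from the Aviles–Giga problem (Jin and Kohn, 2000). We know of no earlier expansion under a Lipschitz constraint on the velocity.

Our construction smooths a value function and uses it as a feedback law. This idea is standard in optimal control, where no terminal law is prescribed; see Kunisch and Vásquez-Varas (2023). The smoothing we use is the upper compensated convex transform of Zhang (2008), a relative of the regularization of Lasry and Lions (1986). Zhang, Crooks and Orlando (2016) showed that it detects the radius of the subdifferential, and Lemma 6 uses a version of that fact for sequences.

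## 2. Preliminaries

### 2.1 Notation

Throughout, $\Omega\subset\mathbb R^d$ is compact and convex, $D=\operatorname{diam}\Omega$, and $R=\max_{y\in\Omega}|y|$. We write $\mathcal C$ for the convex functions on $\mathbb R^d$ whose subgradients all lie in $\Omega$. Lebesgue measure is $|\cdot|$, Hausdorff measure is $\mathcal H^{d-1}$, and $\mathrm{TV}(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$. Constants $c,C$ may change from line to line and never depend on $\Lambda$.

### 2.2 Transport with a Lipschitz constraint

**Assumption 1.** The probability measures $\mu,\nu$ have bounded densities $\rho_\mu,\rho_\nu$ that vanish outside $\Omega$.

**Assumption 2.** In addition, $\rho_\mu$ and $\rho_\nu$ are continuous on $\mathbb R^d$.

The supports need not be convex or connected.

A *velocity field* is a Borel map $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ with $v(0,\cdot)$ bounded and $\Lambda[v]<\infty$. Its flow maps are bi-Lipschitz homeomorphisms, and Liouville's formula $\det\nabla X_t=\exp\int_0^t\operatorname{div}v(X_s,s)\,ds$ holds almost everywhere. If $\Lambda[v]\le\Lambda$, Grönwall's inequality gives

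$$\operatorname{Lip}(\dot X_t)\le\Lambda e^{\Lambda t},\qquad \operatorname{Lip}(X_t-\mathrm{id})\le e^{\Lambda t}-1.\tag{2}$$

A homeomorphism cannot split a connected support, so we allow a terminal error and study

$$E(\Lambda,\epsilon)=\inf\big\{\mathcal E[v]:\ \Lambda[v]\le\Lambda,\ \ \mathrm{TV}((X_1)_\sharp\mu,\nu)\le\epsilon\big\}.\tag{3}$$

A field satisfying these constraints is *$(\Lambda,\epsilon)$-admissible*. Its energy splits as

$$\mathcal E[v]=\int|X_1-x|^2d\mu+\mathcal S[v],\qquad \mathcal S[v]=\int_0^1\!\!\int|\dot X_t-(X_1-x)|^2d\mu\,dt,\tag{4}$$

where $\mathcal S$ is the straightness defect of Liu, Gong and Liu (2023).

### 2.3 Jumps of the Brenier map

By Kantorovich duality and Brenier's theorem (Santambrogio, 2015, Chapter 1), there are $\phi,\psi\in\mathcal C$ with

$$\phi(x)=\max_{y\in\Omega}\{x\cdot y-\psi(y)\},\qquad \psi(y)=\max_{x\in\Omega}\{x\cdot y-\phi(x)\},$$

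such that $T=\nabla\phi$ is the optimal map from $\mu$ to $\nu$ and $\nabla\psi$ is its almost everywhere inverse. The gap

$$G(x,y)=\phi(x)+\psi(y)-x\cdot y$$

is nonnegative if $x\in\Omega$ or $y\in\Omega$, and $G(x,T(x))=0$ for $\mu$-almost every $x$.

For convex $u$, let $J_u$ be the set of points where $\partial u(x)$ is a nondegenerate segment, and let $j_u(x)$ be its length. We use two standard facts (Alberti and Ambrosio, 1999; Ambrosio, Fusco and Pallara, 2000, Chapter 3).

- **(F1)** The set where $\dim\partial u\ge2$ is $\mathcal H^{d-1}$-null. The set $J_u$ is countably $(d-1)$-rectifiable, and its normal $n$ is parallel to $\partial u$ at $\mathcal H^{d-1}$-almost every point.
- **(F2)** The nonnegative measure $\Delta u$ vanishes on $\mathcal H^{d-1}$-null sets, and its restriction to $J_u$ is $j_u\mathcal H^{d-1}$.

Under Assumption 2, define

$$\mathcal J=\int_{J_\phi}j_\phi^3\,\rho_\mu\,d\mathcal H^{d-1}+\int_{J_\psi}j_\psi^3\,\rho_\nu\,d\mathcal H^{d-1}.\tag{5}$$

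This is finite by (F2). It does not depend on the choice of potentials, because their gradients are determined almost everywhere on the open sets $\{\rho_\mu>0\}$ and $\{\rho_\nu>0\}$. The first term records where the transport tears the source. The second records where it glues pieces together.

## 3. Main Results

We begin with a construction whose bounds do not involve the regularity of $T$.

**Theorem 1.** *Let Assumption 1 hold and fix $a\in(0,1/2)$. There is a constant $C$, depending only on $a$, $d$, $\Omega$ and the suprema of the densities, with the following property. For every $\Lambda\ge C$ there is a $(\Lambda,e^{-a\Lambda})$-admissible field $v$, a gradient at each time, such that*

$$\mathcal E[v]\le W_2^2+C\Lambda^{-2},$$

*and $X_t(x)=x+t\,v(x,0)$ for all $t$ and all $x$ outside a set of $\mu$-measure at most $C/\Lambda$.*

The proof is in Appendix A.2. We steer by the gradient of a Hamilton–Jacobi value function, altered only where its curvature is too large. A particle that leaves the altered region never returns, and the flow expands volume inside that region at rate about $\Lambda$. The mass in the region therefore decays like $e^{-\Lambda t}/\Lambda$. We run this construction forward from $\mu$ and backward from $\nu$, and a fixed-point argument chooses the value functions so that the two halves meet.

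Our main theorem identifies the optimal energy to second order. The same construction attains it.

**Theorem 2.** *Let Assumption 2 hold, and suppose that for some $a\in(0,1/2)$,*

$$e^{-a\Lambda}\le\epsilon_\Lambda=o(\Lambda^{-2})\qquad\text{as }\Lambda\to\infty.\tag{6}$$

*Then*

$$E(\Lambda,\epsilon_\Lambda)=W_2^2+\frac{\mathcal J}{12\,\Lambda^2}+o(\Lambda^{-2}).$$

The proof is in Appendices A.3 and A.4. The coefficient is the same throughout the range (6), so exponential accuracy costs no more than polynomial accuracy at this order. Unbounded derivatives and Cantor parts of $T$ contribute nothing.

For the lower bound, (2) limits how quickly the particle velocities can vary across a jump of $T$. This costs energy provided the particle destinations do jump. A competitor, however, need not realize $T$, and could send particles near the jump to intermediate destinations. The main step, Lemma 8, shows that only $o(1/\Lambda)$ of the mass can be treated in this way.

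**Corollary 3.** *In the setting of Theorem 2, let $v_\Lambda$ be admissible with $\mathcal E[v_\Lambda]\le E(\Lambda,\epsilon_\Lambda)+o(\Lambda^{-2})$. Then*

$$\int|X_1-x|^2d\mu=W_2^2+o(\Lambda^{-2}),\qquad \Lambda^2\mathcal S[v_\Lambda]\to\mathcal J/12.$$

*If $\mathcal J>0$, the particles with nonconstant velocity have mass at least $c/\Lambda$ for large $\Lambda$.*

Finally we compare with schedules. Call $v$ *scheduled* if $X_t=\mathrm{id}+\tau(t)(S-\mathrm{id})$ on $\Omega$, for some map $S$ and some nondecreasing $C^1$ function $\tau$ with $\tau(0)=0$ and $\tau(1)=1$.

**Theorem 4.** *Let Assumption 2 hold, with $\{\rho_\mu>0\}$ connected and $\operatorname{supp}\nu$ disconnected. Then $\mathcal J>0$. Moreover, there are $c,C>0$ such that every $(\Lambda,\epsilon)$-admissible $v$ with $0<\epsilon\le c$ satisfies the following.*

1. *$\Lambda\ge\log(c/\epsilon)$.*
2. *If $v$ is scheduled with $\tau(t)=t$, then $\Lambda\ge c/\epsilon$.*
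3. *If $v$ is scheduled, $\epsilon=\epsilon_\Lambda$ obeys (6), and $\Lambda$ is large, then*

$$\mathcal E[v]\ge\frac{1-C/\Lambda}{1-t_1}\,W_2^2,\qquad t_1=\frac1\Lambda\log\frac1{\Lambda\epsilon}.$$

The proof is in Appendix A.5. For example, take $\Lambda=3\log(1/\epsilon)$. Every scheduled flow then spends at least $(3/2-o(1))W_2^2$, while the flow of Theorem 1 spends $W_2^2+O(\log^{-2}(1/\epsilon))$.

## 4. Examples

### 4.1 The optimal schedule

Suppose the extreme eigenvalues of $\nabla T$ are $L>1$ and $1/L$. The schedule of Tsimpos et al. (2025) has $\Lambda=2\log\frac{L+1}2$. It equals $(e^{\Lambda t}-1)/(L-1)$ on $[0,1/2]$ and satisfies $\tau(1-t)=1-\tau(t)$. Its energy is therefore

$$W_2^2\int_0^1\dot\tau^2\,dt=\frac\Lambda4\cdot\frac{L+3}{L-1}\,W_2^2 .$$

Now let $L\to\infty$ with $\Omega$ fixed and the densities uniformly bounded. With the same $\Lambda$, Theorem 1 gives energy $W_2^2+O(\Lambda^{-2})$. The price is a total variation error $O(L^{-2a})$, whereas the schedule realizes $T$ exactly.

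### 4.2 Two separated modes

Let $d=1$ and let Assumption 2 hold. Suppose $\{\rho_\mu>0\}$ is an interval and $\{\rho_\nu>0\}$ consists of two intervals separated by a gap of length $\gamma$. Then $T$ has one jump, at a point $x_*$, and its inverse has none. Theorem 2 gives

$$E(\Lambda,\epsilon_\Lambda)-W_2^2\sim\frac{\rho_\mu(x_*)\,\gamma^3}{12\Lambda^2}.$$

The constant has a simple interpretation. At time $t$ the particle velocities must change by $\gamma$ across $x_*$, with slope at most $\Lambda e^{\Lambda t}$ in the initial position. The best ramp has squared error $\gamma^3/(12\Lambda e^{\Lambda t})$ against the step, and integrating in $t$ gives $\gamma^3/(12\Lambda^2)$. Only the particles that start within about $\gamma/(2\Lambda)$ of $x_*$ lie on the ramp.

## 5. Discussion

The exponential gain from scheduling can be kept while almost all of the mass moves at constant velocity. The remaining cost is a surface energy on the discontinuities of the optimal map.

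Several questions remain. Theorem 1 reaches accuracy $e^{-a\Lambda}$ for $a<1/2$, while Theorem 4 excludes only $a>1$. Closing this gap would require the forward and backward phases to overlap in time. For discontinuous densities we prove the upper bound $O(\Lambda^{-2})$ but do not identify the coefficient, and singular or unboundedly supported measures are not covered. We have not tracked the dependence of $C$ on $d$. Finally, the fixed point in Appendix A.2 gives existence only, and it would be useful to find an iteration that converges to it.

## Appendix A. Proofs of main results

### A.1 Preliminary results

For $u\in\mathcal C$ and $\lambda\ge1$, define

$$u^\lambda(x)=\sup\sum_i\theta_i\Big(u(x+\xi_i)-\frac\lambda2|\xi_i|^2\Big),\tag{7}$$

where the supremum is over finite convex combinations with $\sum_i\theta_i\xi_i=0$. Equivalently, $u^\lambda-\frac\lambda2|\cdot|^2$ is the concave envelope of $u-\frac\lambda2|\cdot|^2$.

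**Lemma 5.** *Let $N=\{u^\lambda>u\}$.*

1. *We have $u^\lambda\in\mathcal C\cap C^{1,1}$, with $0\preceq\nabla^2u^\lambda\preceq\lambda I$ and $0\le u^\lambda-u\le R^2/(2\lambda)$.*
2. *A point $x$ lies outside $N$ if and only if, for some $y$, we have $u(x+\xi)\le u(x)+y\cdot\xi+\frac\lambda2|\xi|^2$ for all $\xi$. In that case $\partial u(x)=\{y\}=\{\nabla u^\lambda(x)\}$.*
3. *Almost everywhere on $N$ we have $\Delta u^\lambda\ge\lambda$. In particular, $|N\cap\Omega|\le C/\lambda$.*
4. *If $u_n\to u$ uniformly, then $\nabla u_n^\lambda\to\nabla u^\lambda$ uniformly.*

*Proof.* (1) Convexity and the inequality $u(x+\xi)\le u(x)+\max_{y\in\Omega}y\cdot\xi$ are preserved by the averages and suprema in (7). The bound on $u^\lambda-u$ follows from $R|\xi|-\frac\lambda2|\xi|^2\le R^2/(2\lambda)$. A convex function that is also $\lambda$-semiconcave is $C^{1,1}$, with the stated Hessian bounds.

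(2) The inequality, inserted in (7), gives $u^\lambda(x)\le u(x)$. Conversely, at a contact point it follows from $u\le u^\lambda$ and part 1. The inequality and convexity identify the gradients.

(3) Write $h=u-\frac\lambda2|\cdot|^2$ and let $H$ be its concave envelope. Suppose $\nabla^2H(x)$ exists and is negative definite at some $x\in N$. The tangent plane $l$ of $H$ at $x$ then lies strictly above $h$ everywhere. Since $l-h$ is coercive, $l-c\ge h$ for some $c>0$. Hence $l-c\ge H$, which is false at $x$. So $\nabla^2u^\lambda$ has the eigenvalue $\lambda$ almost everywhere on $N$. For a fixed cutoff $\zeta\ge1_\Omega$, it follows that

$$\lambda|N\cap\Omega|\le\int\zeta\Delta u^\lambda\le R\|\nabla\zeta\|_{L^1}.$$

(4) Formula (7) is nonexpansive in the supremum norm, and the gradients are all $\lambda$-Lipschitz. ∎

The next lemma produces the constant $1/12$.

**Lemma 6.** *Let $0\le\zeta\in C_c^\infty(\mathbb R^d)$. Then $\lambda\int\zeta|\nabla u^\lambda-\nabla u|^2\le C(\zeta,R)$ for all $u\in\mathcal C$ and $\lambda\ge1$. If $u_n\to u$ locally uniformly in $\mathcal C$ and $\lambda_n\to\infty$, then*

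$$\limsup_n\lambda_n\int\zeta\,|\nabla u_n^{\lambda_n}-\nabla u_n|^2\le\frac1{12}\int_{J_u}\zeta\,j_u^3\,d\mathcal H^{d-1}.$$

*Proof.* The function $w=u^\lambda-u$ is nonnegative and $\lambda$-semiconcave. At a point of differentiability,

$$0\le w(x-\nabla w/\lambda)\le w(x)-|\nabla w|^2/(2\lambda).$$

With Lemma 5(3), this gives $|\nabla w|^2\le2\lambda w\le2w\Delta u^\lambda$ almost everywhere. Integration by parts gives

$$\int\zeta|\nabla w|^2=\int\zeta w\,d\Delta u-\int\zeta w\,\Delta u^\lambda+\frac12\int w^2\Delta\zeta .$$

Combining these, and using $\lambda w\le R^2/2$, we obtain

$$\lambda\int\zeta|\nabla w|^2\le\frac23\int\zeta\,\lambda w\,d\Delta u+\frac{C(\zeta,R)}\lambda.\tag{8}$$

Since $\int\zeta\,d\Delta u\le R\|\nabla\zeta\|_{L^1}$, the first claim follows.

For the second, let $r(x)$ be the radius of the smallest ball containing $\partial u(x)$, and let $p$ be its center. Put $w_n=u_n^{\lambda_n}-u_n$. We claim that

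$$x_n\to x\quad\Longrightarrow\quad\limsup_n\lambda_nw_n(x_n)\le r(x)^2/2.\tag{9}$$

Because the $\xi_i$ in (7) have mean zero,

$$w_n(x_n)\le\sup_\xi\Big\{u_n(x_n+\xi)-u_n(x_n)-p\cdot\xi-\frac{\lambda_n}2|\xi|^2\Big\}.$$

Fix $\eta>0$. Limits of subgradients are subgradients, so there is $\sigma>0$ such that $\partial u_n\subset B(p,r(x)+\eta)$ on $B(x,2\sigma)$ for large $n$. For $|\xi|\le\sigma$ the expression in braces is then at most $(r(x)+\eta)^2/(2\lambda_n)$. For $|\xi|>\sigma$ it is at most $2R|\xi|-\lambda_n|\xi|^2/2$, which is negative for large $n$. This proves (9).

The continuous functions $x\mapsto\sup_{n\ge k,\,x'}\{\lambda_nw_n(x')-k|x-x'|\}$ are uniformly bounded and dominate $\lambda_nw_n$ for $n\ge k$. By (9), they decrease to a limit at most $r^2/2$. Since $\Delta u_n\to\Delta u$ vaguely,

$$\limsup_n\int\zeta\lambda_nw_n\,d\Delta u_n\le\frac12\int\zeta r^2\,d\Delta u=\frac18\int_{J_u}\zeta j_u^3\,d\mathcal H^{d-1}.$$

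The equality uses (F1), (F2), and $r=j_u/2$ on $J_u$. Now apply (8). ∎

### A.2 Proof of Theorem 1

Put $b=1-a$ and $\ell=1-2a$, and assume $\Lambda\ge2/\ell$.

**Step 1: the feedback phase.** Given $g\in C(\Omega)$, define for $t\in[0,a]$ and $x\in\mathbb R^d$

$$V_t(x)=\min_{y\in\Omega}\Big\{\frac{|x-y|^2}{2(b-t)}-g(y)\Big\},\qquad u_t(x)=\frac{|x|^2}2-(b-t)V_t(x).\tag{10}$$

The function $u_t$ is a maximum of affine functions with slopes in $\Omega$. Thus $u_t\in\mathcal C$, and every minimizer in (10) belongs to $\partial u_t(x)$. By Cauchy–Schwarz,

$$V_t(x)\le V_s(x')+\frac{|x-x'|^2}{2(s-t)}\qquad(t<s\le a).\tag{11}$$

Set $\lambda_t=1+(b-t)\Lambda$, $N_t=\{u_t^{\lambda_t}>u_t\}$, and

$$v(x,t)=\frac{\nabla u_t^{\lambda_t}(x)-x}{b-t}.\tag{12}$$

This field is Borel, since (7) is a supremum of functions continuous in $(x,t)$. Its Jacobian is symmetric with eigenvalues in $[-1/\ell,\Lambda]$, so it is $\Lambda$-Lipschitz. It always points toward a point of $\Omega$. Trajectories starting in $\Omega$ therefore stay there, with speed at most $D/\ell$. Let $\mu_t=(X_t)_\sharp\mu$, with density $\rho_t$.

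**Lemma 7.** *The following hold, with constants independent of $g$.*

1. *A trajectory that is outside $N_t$ at time $t$ stays outside $N_s$, and has constant velocity, for $s\in[t,a]$.*
2. *For almost every $x\in N_t$,*
$$\rho_t(x)\le e^{-(\Lambda-d/\ell)t}\sup_{|x'-x|\le Dt/\ell}\rho_\mu(x').$$
*In particular, $\mu_t(N_t)\le Ce^{-\Lambda t}/\Lambda$.*
3. *The energy of this phase is*
$$\int_0^a\!\!\int|\dot X_t|^2d\mu\,dt=2\int V_0\,d\mu-2\int V_a\,d\mu_a+\mathcal R,$$
*where*
$$\mathcal R=\int_0^a\!\!\int_{N_t}\frac{|\nabla u_t^{\lambda_t}-\nabla u_t|^2}{(b-t)^2}\,\rho_t\,dx\,dt\le C\Lambda^{-2}.$$

*Proof.* (1) By Lemma 5(2), $x\notin N_t$ if and only if, for some $p$,

$$V_t(x+\xi)\ge V_t(x)-p\cdot\xi-\frac\Lambda2|\xi|^2\quad\text{for all }\xi.$$

In that case $p=v(x,t)$, and $y=x+(b-t)p$ is the minimizer in (10). Put $x_s=x+(s-t)p$. Testing with the same $y$ gives $V_s(x_s)\le V_t(x)-\frac{s-t}2|p|^2$. By (11),

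$$V_s(x_s+\xi)\ge V_t(x+\xi)-\frac{s-t}2|p|^2\ge V_s(x_s)-p\cdot\xi-\frac\Lambda2|\xi|^2 .$$

So $x_s\notin N_s$ and $v(x_s,s)=p$. By uniqueness, $s\mapsto x_s$ is the trajectory.

(2) By part 1, a trajectory in $N_t$ at time $t$ was in $N_s$ at every earlier time $s$. Lemma 5(3) gives $\operatorname{div}v\ge\Lambda-d/\ell$ almost everywhere on $N_s$. The flow preserves null sets, so Liouville's formula gives the density bound. The mass bound follows from $|N_t\cap\Omega|\le C/\Lambda$.

(3) The function $V$ is locally Lipschitz in $(x,t)$, and $\partial_tV=\frac12|\nabla V|^2$ wherever it is differentiable. Along almost every trajectory, for almost every $t$, we therefore have

$$|v|^2+2\frac d{dt}V_t(X_t)=|v+\nabla V_t|^2=\frac{|\nabla u_t^{\lambda_t}-\nabla u_t|^2}{(b-t)^2}.$$

The right side vanishes outside $N_t$. Integrating gives the identity. By part 2 and Lemma 6, the inner integral in $\mathcal R$ is at most $Ce^{-\Lambda t}/\Lambda$. ∎

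**Step 2: choosing the potentials.** For $q\in C(\Omega)$, write

$$q^c(x)=\min_{y\in\Omega}\Big\{\frac{|x-y|^2}{2\ell}-q(y)\Big\},\qquad x\in\Omega.$$

Let $\mathcal K\subset C(\Omega)$ be the compact convex set of $(D/\ell)$-Lipschitz functions that vanish at a chosen base point. For $q\in\mathcal K$ put $f=q^c$ and $g=f^c$, so that $g\ge q$ and $g^c=f$.

Run Step 1 from $\mu$ with datum $g$, and call the resulting law $\mu_a[q]$. Run it also from $\nu$ with datum $f$, and call that law $\nu_a[q]$. Objects belonging to the second run carry a tilde. On $\Omega$ we have $V_a=f$ and $\tilde V_a=g$.

By Lemma 5(4) and Grönwall's inequality, both laws depend weakly continuously on $q$. The function

$$(q,q')\mapsto\int(q')^c\,d\mu_a[q]+\int q'\,d\nu_a[q]$$

is thus continuous on $\mathcal K\times\mathcal K$, and it is concave in $q'$. Its set of maximizers over $q'$ is nonempty and convex, and has closed graph as a function of $q$. By the Kakutani–Fan–Glicksberg theorem, such a correspondence on a compact convex subset of a Banach space has a fixed point (Glicksberg, 1952). Fix one, $q$.

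By Kantorovich duality, the maximum equals $W_2^2(\mu_a,\nu_a)/(2\ell)$. Since $g\ge q$ and the pair $(f,g)$ is dual feasible,

$$W_2^2(\mu_a,\nu_a)/\ell=2\int f\,d\mu_a+2\int g\,d\nu_a.\tag{13}$$

Let $\mathcal A$ be the sum of (13) and the energies of the two feedback phases. Lemma 7(3) gives

$$\mathcal A=2\int V_0\,d\mu+2\int\tilde V_0\,d\nu+\mathcal R+\tilde{\mathcal R}.$$

The triangle inequality for $W_2$ and Cauchy–Schwarz give $\mathcal A\ge W_2^2$.

For $x,y\in\Omega$, apply (11) with $x'=x+a(y-x)$ and $y'=x+b(y-x)$. This gives

$$V_0(x)+\tilde V_0(y)\le f(x')+g(y')+a|x-y|^2\le\tfrac12|x-y|^2 .$$

So $(V_0,\tilde V_0)$ is dual feasible for $(\mu,\nu)$, and

$$W_2^2-\mathcal R-\tilde{\mathcal R}\le2\int V_0\,d\mu+2\int\tilde V_0\,d\nu\le W_2^2,\qquad \mathcal A\le W_2^2+\mathcal R+\tilde{\mathcal R}.\tag{14}$$

**Step 3: joining the two phases.** Let $F=\nabla u_a^{\lambda_a}$. For $t\in[a,1/2]$, put $\theta=(t-a)/\ell\in[0,1/2]$ and

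$$v(\cdot,t)=\ell^{-1}(F-\mathrm{id})\circ\big((1-\theta)\mathrm{id}+\theta F\big)^{-1}.$$

The map being inverted is the gradient of a strongly convex $C^{1,1}$ function, so it is bi-Lipschitz. The Jacobian of $v$ is symmetric, with eigenvalues

$$\frac{\sigma-1}{\ell(1+\theta(\sigma-1))}\in[-2/\ell,\Lambda],\qquad\sigma\in[0,\lambda_a].$$

A particle at $x$ at time $a$ moves with constant velocity $(F(x)-x)/\ell$.

Define $\tilde v$ on $[0,1/2]$ in the same way, and set $v(\cdot,t)=-\tilde v(\cdot,1-t)$ for $t>1/2$. Then $v$ is a gradient at every time and $\Lambda[v]\le\Lambda$. Also $|v(x,t)|\le2(R+|x|)/\ell$, so all trajectories from $\Omega$ have speed at most $C$. The flow from time $b$ to time $1$ carries $\nu_a$ to $\nu$.

Let $\pi$ be an optimal plan between $\mu_a$ and $\nu_a$. By (13), $f(x)+g(y)=|x-y|^2/(2\ell)$ for $\pi$-almost every $(x,y)$. Hence $y\in\partial u_a(x)$ and $x\in\partial\tilde u_a(y)$.

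Discard the pairs with $x\in N_a$ or $y\in\tilde N_a$. By Lemma 7(2), they have mass $m\le Ce^{-a\Lambda}/\Lambda$. For the remaining pairs, Lemma 5(2) gives $y=F(x)$ and $x=\tilde F(y)$. The flow therefore takes $x$ to $y$ at constant velocity during $[a,b]$.

These pairs correspond to a part $\mu'\le\mu$ of mass $1-m$. It satisfies $(X_1)_\sharp\mu'\le\nu$, and its energy is at most $\mathcal A$. Thus

$$\mathrm{TV}((X_1)_\sharp\mu,\nu)\le m,\qquad \mathcal E[v]\le W_2^2+\mathcal R+\tilde{\mathcal R}+Cm.\tag{15}$$

This proves admissibility and the energy bound for $\Lambda\ge C$.

Finally, by Lemma 7(1), a particle of $\mu'$ that starts outside $N_0$ and ends outside $\tilde N_0$ has the same velocity in all three phases. The other particles have mass at most $m+\mu(N_0)+\nu(\tilde N_0)\le C/\Lambda$. ∎

### A.3 Proof of Theorem 2: upper bound

Take any sequence $\Lambda\to\infty$. Along a subsequence the fixed points $q\in\mathcal K$ converge uniformly, and hence so do $f$ and $g$. Denote by $V_0^\infty,\tilde V_0^\infty,u^\infty$ the functions defined by (10) at $t=0$ from the limiting data.

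By (14), the pair $(V_0^\infty,\tilde V_0^\infty)$ is dual optimal for $(\mu,\nu)$. Hence $\nabla V_0^\infty(x)=x-T(x)$ for $\mu$-almost every $x$. So $\nabla u^\infty=(1-b)\,\mathrm{id}+b\nabla\phi$ almost everywhere on the open set $\{\rho_\mu>0\}$. On that set,

$$J_{u^\infty}=J_\phi,\qquad j_{u^\infty}=b\,j_\phi .$$

Choose $0\le\zeta\in C_c^\infty$ with $\zeta>\rho_\mu$ on $\Omega$, and substitute $t=s/\Lambda$ in $\mathcal R$. For each fixed $s$, we have $u_t\to u^\infty$ uniformly and $\lambda_t/\Lambda\to b$. Lemma 7(2) and continuity of $\rho_\mu$ give $\rho_t\le e^{-s}\zeta$ on $N_t$ for large $\Lambda$.

The integrand of $\Lambda^2\mathcal R$ in the variable $s$ is at most $Ce^{-s}$. Lemma 6 and the reverse Fatou lemma therefore yield

$$\limsup\Lambda^2\mathcal R\le\int_0^\infty e^{-s}ds\cdot\frac1{12b^3}\int_{J_{u^\infty}}\zeta\,j_{u^\infty}^3\,d\mathcal H^{d-1}.$$

Let $\zeta\to\rho_\mu$ uniformly, with supports in a fixed compact set. The right side tends to $\frac1{12}\int_{J_\phi}j_\phi^3\rho_\mu\,d\mathcal H^{d-1}$. The same argument applies to $\tilde{\mathcal R}$. By (15),

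$$\limsup\Lambda^2\big(E(\Lambda,\epsilon_\Lambda)-W_2^2\big)\le\mathcal J/12.\qquad∎$$

### A.4 Proof of Theorem 2: lower bound, and proof of Corollary 3

Write $\delta=1/\Lambda$. It suffices to consider a sequence $\delta\to0$ of admissible fields with $\mathcal E[v]\le W_2^2+C\delta^2$. Put

$$S=X_1,\qquad \nu'=(S_\sharp\mu)\wedge\nu,\qquad \mu'=(S^{-1})_\sharp\nu'.$$

We have the identity

$$|x-y|^2=(|x|^2-2\phi(x))+(|y|^2-2\psi(y))+2G(x,y).$$

The first two terms are bounded on $\Omega$, and their integrals against $\mu$ and $\nu$ add up to $W_2^2$. Hence

$$\int|S-x|^2d\mu\ge W_2^2-C\epsilon_\Lambda+2\int G(x,S(x))\,d\mu'.\tag{16}$$

Together with (4), this gives the four properties that we will use:

$$\mu'\le\mu,\quad S_\sharp\mu'\le\nu,\quad(\mu-\mu')(\mathbb R^d)=o(\delta),\quad\int G(x,S(x))\,d\mu'=O(\delta^2).\tag{17}$$

**Slicing.** Fix a unit vector $e$ and write $x=(z,s)\in e^\perp\times\mathbb R$. When $d=1$, the space $e^\perp$ is a point of measure one. Fix $k_-<k_+$, put $\kappa=k_+-k_-$, and fix $\eta\in(0,\kappa/2)$. Call a vector $y$ *intermediate* if

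$$e\cdot y\in[k_-+\eta,\,k_+-\eta].$$

Let $I=[-R-1,R+1]$ and $Q=\{|z|\le R+1\}\times I$. Define the convex Lipschitz functions

$$\Phi_\pm(z)=\min_{s\in I}\{\phi(z,s)-k_\pm s\},\qquad \Psi(z,s)=\max_\pm\{\Phi_\pm(z)+k_\pm s\}.$$

On the line over $z$, the function $\Psi$ has one kink, at

$$x_0(z)=(z,s_0(z)),\qquad s_0(z)=\frac{\Phi_-(z)-\Phi_+(z)}\kappa\in I.$$

If $l$ is affine with intermediate gradient, then $\Psi-l$ is V-shaped on every such line. Its minimum on the line is at $x_0(z)$, and its slopes have absolute values in $[\eta,\kappa]$.

Let $Z$ be the compact set of those $z$ with $x_0(z)\in\Omega$ and $\phi(x_0(z))=\Psi(x_0(z))$. Equivalently,

$$x_0(Z)=\{x\in\Omega:\ e\cdot\partial\phi(x)\supset[k_-,k_+]\}.$$

For $z\in Z$ and all $\sigma\in\mathbb R$, we then have

$$G(x_0(z)+\sigma e,y)\ge G(x_0(z),y)+\max_\pm\sigma(k_\pm-e\cdot y).\tag{18}$$

**Lemma 8.** *For every fixed $K\ge1$,*

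$$\mu'\{x=(z,s):\ z\in Z,\ |s-s_0(z)|\le K\delta,\ S(x)\text{ is intermediate}\}=o(\delta).$$

*Proof.* Fix $A\ge1$ and $r\in(0,1)$. Put $h=A\delta$ and $M=3\operatorname{diam}(Q)/r$. For $y\in\Omega$ let $l_y(x)=x\cdot y-\psi(y)$, so that $G(\cdot,y)=\phi-l_y\ge0$. Call an intermediate $y\in\Omega$ *shallow* if $l_y-\Psi\le Mh$ on $Q$, and *deep* otherwise. We split the set in the statement into three parts, recalling that $S(x)\in\Omega$ for $\mu'$-almost every $x$.

*Part 1: $G(x,S(x))>h$.* By (17) and Markov's inequality, this part has mass at most $C\delta/A$.

*Part 2: $S(x)$ is shallow.* Since $S_\sharp\mu'\le\nu=T_\sharp\mu$, it suffices to show that $\mu\{T\text{ is shallow}\}=o(\delta)$.

Let $I(z)$ be the set of $s\in I$ where $\partial_s\phi(z,s)$ exists and lies in $[k_-+\eta,k_+-\eta]$. Suppose $(z,s')\in\Omega$ and $y=\nabla\phi(z,s')$ is shallow, so that $s'\in I(z)$. Write $e\cdot y=\theta k_-+(1-\theta)k_+$, where $\theta,1-\theta\ge\eta/\kappa$. Since $l_y$ touches $\phi$ at $(z,s')$,

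$$Mh\ge(l_y-\Psi)(x_0(z))=\theta\big[\phi(z,s')-k_-s'-\Phi_-(z)\big]+(1-\theta)\big[\phi(z,s')-k_+s'-\Phi_+(z)\big].$$

Both brackets are nonnegative. Let $s\in I(z)$. If $s<s'$, convexity makes the first bracket at least $\eta(s'-s)$. If $s>s'$, the second is at least $\eta(s-s')$. Therefore $|I(z)|\le C'\delta$, with $C'=2\kappa MA/\eta^2$. By Fubini's theorem,

$$\mu\{T\text{ is shallow}\}\le\|\rho_\mu\|_\infty\,C'\delta\,\big|\{z:\ |z|\le R,\ 0<|I(z)|\le C'\delta\}\big|.$$

These sets decrease to the empty set as $\delta\to0$, so the right side is $o(\delta)$.

*Part 3: $G(x,S(x))\le h$ and $S(x)$ is deep.* Let $Z'\subset Z$ be the projection of this part. We bound its outer measure.

Fix $z\in Z'$ and a corresponding deep $y$. By (18), $(\Psi-l_y)(x_0(z))=G(x_0(z),y)\le h$. For an affine $l$ with $\partial_sl=e\cdot y$, consider the convex coercive function

$$H(\bar z,s)=\Psi(\bar z,s)-l(\bar z,s)+h|\bar z-z|^2/r^2 .$$

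For $l=l_y$ it satisfies

$$H\ge0\ \text{ on }Z\times\mathbb R,\qquad H(x_0(z))\le h.\tag{19}$$

Indeed, over $\bar z\in Z$ the minimum of $\Psi-l_y$ is $G(x_0(\bar z),y)\ge0$.

Since $y$ is deep, some $x_1\in Q$ has $(\Psi-l_y)(x_1)<-Mh$. Move from $x_0(z)$ a fraction $r/\operatorname{diam}Q$ of the way to $x_1$. At that point convexity gives $H\le h-3h+h=-h$.

Next take for $l$ a supporting plane of $\Psi$ at $x_0(z)$ with $\partial_sl=e\cdot y$. One exists because $e\cdot\partial\Psi(x_0(z))=[k_-,k_+]$. Then (19) holds again, and $\min H=0$. By continuity, a convex combination of the two choices gives a function $H_z$ that satisfies (19) and has

$$\min H_z=-h.$$

Let $c_z$ be a minimizer, and define the open sets

$$P_z=\{H_z<0\},\qquad P_z^+=\{H_z<2h\}.$$

Strong convexity in $\bar z$ shows that the projection of $P_z$ lies within $r$ of the projection of $c_z$. By (19), the latter lies within $\sqrt2\,r$ of $z$. Also by (19), the projection of $P_z$ avoids $Z$. So it lies in $Z_{3r}\setminus Z$, where $Z_{3r}$ is the $3r$-neighborhood of $Z$.

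The V-shape shows that $P_z$ lies within vertical distance $h/\eta$ of the graph of $s_0$. It also shows that $P_z^+$ contains a vertical segment of length $2h/\kappa$ over $z$. Thus

$$\Big|\bigcup_{z\in Z'}P_z\Big|\le\frac{2h}\eta\,|Z_{3r}\setminus Z|,\qquad \Big|\bigcup_{z\in Z'}P_z^+\Big|\ge\frac{2h}\kappa\,|Z'|.\tag{20}$$

We compare the two unions by the classical Voronoi argument; see Bárány and Larman (1988) for related estimates on unions of caps. Take finitely many distinct functions $H_i$ from the family. Their differences are affine, so the cells

$$C_i=\{H_i\le H_j\text{ for all }j\}$$

are convex, cover $\mathbb R^d$, and overlap in null sets. All the minima equal $-h$, so $c_i\in C_i$. By convexity, the homothety of ratio $1/3$ about $c_i$ maps $P_i^+\cap C_i$ into $P_i\cap C_i$. The sets $P_i^+\cap C_i$ cover $\bigcup_iP_i^+$, so

$$\Big|\bigcup_iP_i^+\Big|\le3^d\Big|\bigcup_iP_i\Big|.$$

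Exhaustion by compact sets extends this to the whole family. With (20), we obtain $|Z'|\le3^d(\kappa/\eta)|Z_{3r}\setminus Z|$.

Adding the three parts, the upper limit of the mass in the statement, divided by $\delta$, is at most

$$\frac CA+2K\|\rho_\mu\|_\infty\,3^d\,\frac\kappa\eta\,|Z_{3r}\setminus Z|.$$

Let $A\to\infty$ and $r\to0$. The last term tends to zero because $Z$ is compact. ∎

**Proposition 9.** *Assume (17), and let $Y=Y_\delta:\mathbb R^d\to\mathbb R^d$ be $(L/\delta)$-Lipschitz for a fixed $L>0$. Then*

$$\liminf_{\delta\to0}\frac1\delta\int\min\{|Y-S|,D\}^2\,d\mu'\ge\frac1{12L}\int_{J_\phi}j_\phi^3\rho_\mu\,d\mathcal H^{d-1}.$$

*Proof.* Let $m_\delta=\delta^{-1}\min\{|Y-S|,D\}^2\mu'$. We may pass to a subsequence that realizes a finite lower limit, and along which $m_\delta$ converges weakly to a measure $m$ on $\Omega$.

Fix $e,k_\pm,\eta$ with $Z\ne\emptyset$, so that $\kappa\le D$. Fix also $K\ge1$ and a continuous $\zeta\ge0$. Let $\beta(k)$ be the distance from $k$ to the complement of $[k_-+\eta,k_+-\eta]$. Define the $L$-Lipschitz functions

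$$Y_z(\sigma)=e\cdot Y(x_0(z)+\delta\sigma e).$$

If $S(x)$ is not intermediate, then $\min\{|Y-S|,D\}\ge\beta(e\cdot Y)$ at $x$. Since $\beta$ is bounded, Lemma 8, (17) and uniform continuity of $\zeta\rho_\mu$ give

$$\int\zeta\,dm_\delta\ge\int_Z(\zeta\rho_\mu)(x_0(z))\int_{-K}^K\beta(Y_z(\sigma))^2\,d\sigma\,dz-o(1).\tag{21}$$

If $Y_z$ crosses the interval $[k_-+\eta,k_+-\eta]$ on $[-K,K]$, the inner integral is at least

$$\frac1L\int_{\mathbb R}\beta^2=\frac{(\kappa-2\eta)^3}{12L}.$$

We show that most $Y_z$ cross. Let $Z_+$ be the set of $z\in Z$ with $Y_z<k_+-\eta$ on all of $[K/2,K]$. Consider a point $x=x_0(z)+\delta\sigma e$ with $z\in Z_+$, $\sigma\in[K/2,K]$ and $S(x)\in\Omega$. If $e\cdot S(x)\ge k_+-\eta/2$, then $|Y-S|\ge\eta/2$ at $x$. Otherwise (18) gives $G(x,S(x))\ge K\delta\eta/4$.

By Markov's inequality, these points have $\mu'$-mass at most $C_\eta\delta$, with $C_\eta$ independent of $K$. Their mass also equals $\frac{K\delta}2\int_{Z_+}\rho_\mu(x_0(z))\,dz+o(\delta)$. Hence

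$$\limsup\int_{Z_+}\rho_\mu(x_0(z))\,dz\le2C_\eta/K.$$

The same bound holds for the set where $Y_z>k_-+\eta$ on all of $[-K,-K/2]$. Outside these two sets, $Y_z$ crosses.

In (21), let $\delta\to0$, then $K\to\infty$, then $\eta\to0$. The area formula on the Lipschitz graph of $s_0$ gives

$$m\ge\frac{\kappa^3}{12L}\,\rho_\mu\,|n\cdot e|\,\mathcal H^{d-1}\quad\text{on }x_0(Z).$$

Let $\vartheta$ be the Radon–Nikodym density of $m$ with respect to the finite measure $\rho_\mu j_\phi\mathcal H^{d-1}|_{J_\phi}$. Use a countable dense set of triples $(e,k_-,k_+)$. For almost every $x$ with respect to that measure, we have

$$j_\phi(x)\vartheta(x)\ge\frac{\kappa^3|n\cdot e|}{12L}$$

for every such triple with $[k_-,k_+]\subset e\cdot\partial\phi(x)$. By (F1), we can take $e\to n$ and $\kappa\to j_\phi(x)$. So $j_\phi\vartheta\ge j_\phi^3/(12L)$, and integration proves the claim. ∎

**Conclusion.** Fix $s\ge0$ and take $Y=\mathrm{id}+\dot X_{\delta s}$. By (2), $\operatorname{Lip}(Y)\le(e^s+\delta)/\delta$, so Proposition 9 applies with every $L>e^s$. Substituting $t=\delta s$ and applying Fatou's lemma gives

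$$\liminf\frac1{\delta^2}\int_0^{1/2}\!\!\int|\dot X_t-(S-x)|^2d\mu'\,dt\ge\frac1{12}\int_0^\infty e^{-s}ds\int_{J_\phi}j_\phi^3\rho_\mu\,d\mathcal H^{d-1}.$$

The reversed flow $X_{1-t}\circ S^{-1}$ also has a $\Lambda$-Lipschitz velocity. It satisfies (17) with $(\mu,\mu',\phi,S)$ and $(\nu,\nu',\psi,S^{-1})$ exchanged. The time interval $[1/2,1]$ therefore contributes the second term of (5), and

$$\liminf\Lambda^2\mathcal S[v]\ge\mathcal J/12.\tag{22}$$

Now (4), (16) and $\epsilon_\Lambda=o(\Lambda^{-2})$ prove the lower bound in Theorem 2.

For asymptotically optimal fields, both (16) and (22) must be tight to order $o(\Lambda^{-2})$. This gives the two limits in Corollary 3.

For its last claim, we may assume by time reversal that the first term of (5) is positive. Integrate Proposition 9 over $s\in[0,1]$, using Fatou's lemma. The integrand $\min\{|Y-S|,D\}^2$ is at most $D^2$, and it vanishes for almost every $s$ on each particle with constant velocity. The remaining particles therefore have mass at least $c\delta$. ∎

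### A.5 Proof of Theorem 4

Let $U=\{\rho_\mu>0\}$. Write $\operatorname{supp}\nu=K_0\cup K_1$, with $K_0,K_1$ disjoint, compact and nonempty, and put $m=\min_i\nu(K_i)>0$. Choose a Lipschitz function $\chi$ equal to $i$ near $K_i$.

Suppose $\mathcal J=0$. By (F1), $\phi$ is then differentiable at every point of $U$ on almost every line parallel to a coordinate axis. Along these lines $\nabla\phi$ is continuous, so the $\{0,1\}$-valued function $\chi\circ T$ is locally constant. Its distributional gradient therefore vanishes on the connected set $U$. This contradicts $m>0$, so $\mathcal J>0$.

Next choose a connected Lipschitz domain $U'\Subset U$ with $\mu(U')\ge1-m/4$. Let $S=X_1$, and suppose $\epsilon\le m/4$. Then $\chi\circ S$ takes each of the values $0$ and $1$ on a subset of $U'$ of $\mu$-mass at least $m/2$. Since $\rho_\mu$ is bounded above and below on $U'$, the Poincaré inequality gives

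$$c\le\int_{U'}|\nabla(\chi\circ S)|\le C\operatorname{Lip}(S|_\Omega)\,\mu\{S\notin\operatorname{supp}\nu\}\le C\epsilon\operatorname{Lip}(S|_\Omega).$$

For small $\epsilon$, it follows that $\operatorname{Lip}((S-\mathrm{id})|_\Omega)\ge c/\epsilon$. Claim 1 follows from (2).

For a scheduled flow, (2) now gives

$$\tau(t)\le C\epsilon\,(e^{\Lambda t}-1).$$

Taking $\tau(t)=t$ and letting $t\to0$ proves claim 2.

Under (6) and for large $\Lambda$, we have $t_1\in(0,a)$ and $\tau(t_1)\le C/\Lambda$. Inequality (16) holds for every admissible field. Combining it with Cauchy–Schwarz on $[t_1,1]$,

$$\mathcal E[v]=\int_0^1\dot\tau^2dt\int|S-x|^2d\mu\ge\frac{(1-C/\Lambda)^2}{1-t_1}\,(W_2^2-C\epsilon).$$

Since $W_2>0$ and $\epsilon=o(\Lambda^{-2})$, this is claim 3. ∎
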